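\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption L}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Bern}{\mathcal B_N}
\newcommand{\Mart}{\mathsf M}
\newcommand{\Drift}{\mathsf D}
\newcommand{\lbrs}[1]{\llbracket #1\rrbracket}

\title[Mean field control with exponentially many states]{The Mean Field Limit and the Deep Galerkin Method for Control Problems with Exponentially Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many agents are needed for a mean field control problem on $d$ states to approximate the centralized $N$-agent problem. Each jump rate is chosen in a fixed interval $[0,M]$, the running cost is convex in the rates, and each agent's costs are Lipschitz in the distribution for the Euclidean norm, uniformly in $d$. No convexity or smoothness in the distribution is assumed. We prove that the two value functions differ by at most $C(\log d/N)^{1/4}$, with $C$ independent of $d$. For unit horizon, rate bound and Lipschitz constant, this order is attained whenever $N$ is large and at most a fixed power of $\log d$, and the exponent $1/4$ remains optimal for $N=d^{o(1)}$. The mean field limit therefore holds uniformly over this class if and only if $N/\log d\to\infty$, and the classical rate $N^{-1/2}$ fails in high dimension. As an application, we give a deep Galerkin loss whose population value controls the error on the whole simplex, up to $\varepsilon$, with batches of size $\exp(O(\varepsilon^{-4}\log^2d))$.
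\end{abstract}

\maketitle

\noindent{\bf AMS Classification:} 49N80, 93E20, 49L12, 60J27, 68T07.

\section{Introduction}

This paper concerns the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
-\partial_tV(t,m)+\sum_{i\in\lbrs d}m_iH^i(t,m,D^iV(t,m))=0,\qquad V(T,m)=G(m):=\sum_{i\in\lbrs d}m_ig(i,m),
\end{equation}
on the simplex $S_d$ of probability vectors over $\lbrs d=\{1,\dots,d\}$, when $d$ is very large. Here $D^iV$ collects the derivatives in the directions $e_l-e_i$. The solution $V$ is the value function of a mean field control problem (MFCP).

Hofgard, Sun and Cohen \cite{HSC} prove that the deep Galerkin method (DGM) converges for \eqref{eq:hjb} when the problem is convex, and they run it with up to $200$ states. Their purpose is to control a system of $N$ agents. Two estimates connect the trained network to that system. The first is Cecchin's bound $C/\sqrt N$ on the distance from $V$ to the $N$-agent value $V^N$ \cite{Cecchin}, whose constant depends on $d$. The second is a sampling estimate that requires batches of size exponential in $d$.

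It is therefore unclear whether \eqref{eq:hjb} describes the agents at all in the regime for which neural solvers are designed. If $d\gg N$, most states are empty, and a planner who observes every random jump has many ways to profit from chance. We show that a number of agents of order $\log d$ is nevertheless the threshold, and we find the rate of convergence above it.

\subsection{Mean Field Control Problems}

\subsubsection{Literature review}
For fixed $d$, the rate $N^{-1/2}$ without convexity is proved in \cite{Cecchin}. For discrete time models with $\ell^1$-Lipschitz data, Mondal, Agarwal, Aggarwal and Ukkusuri \cite{MAAU} give bounds that are explicit in $d$ and grow like $\sqrt d$. These are informative when there are more agents than states. Both works allow the dynamics to depend on the distribution, which the model of \cite{HSC} and ours do not.

For diffusions, rates without convexity were obtained in \cite{CDJS,DDJ}, and Munoz \cite{Munoz} recently found the optimal ones for Wasserstein-Lipschitz costs on a torus of fixed dimension. He builds a mean field competitor from each realization of the particle system. Our Lemma~\ref{lem:dual} is a dual form of this pathwise idea. His estimates come from heat kernel smoothing, which is not available here. Logarithmic dependence on an alphabet size is also familiar from the subsampling of static optimization problems; see \cite{AIM}.

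\subsubsection{MFCP model}
Agent $k\in\{1,\dots,N\}$ has state $X^k_t\in\lbrs d$ and jumps to $l\ne X^k_t$ at a rate $\beta^k_{t,l}\in[0,M]$. The rates are predictable functions of the history of all agents, and no two agents jump simultaneously. Let $\mu^N_t=\frac1N\sum_ke_{X^k_t}$. Starting at time $t_0$, the planner minimizes the expectation of
\[
\mathcal J:=\frac1N\sum_{k=1}^N\Big[\int_{t_0}^Tf(t,X^k_t,\beta^k_t,\mu^N_t)\,dt+g(X^k_T,\mu^N_T)\Big].
\]
The optimal value $V^N(t_0,m)$ depends only on the initial empirical measure $m\in S_d^N:=S_d\cap\frac1N\mathbb Z^d$.

In the MFCP, a control is a deterministic measurable family of rates $\alpha_i(t)\in[0,M]^d$. Its \emph{flow} solves
\begin{equation}\label{eq:flow}
\frac d{dt}\mu_t(i)=\sum_{l\ne i}\big(\mu_t(l)\alpha_{l,i}(t)-\mu_t(i)\alpha_{i,l}(t)\big),\qquad\mu_{t_0}=m,
\end{equation}
and $V(t_0,m)$ is the infimum of
\[
J(\alpha):=\int_{t_0}^T\sum_i\mu_t(i)f(t,i,\alpha_i(t),\mu_t)\,dt+G(\mu_T).
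\]
The $i$th coordinate of an action is ignored in state $i$, and the Hamiltonians are
\[
H^i(t,m,z):=\max_{a\in[0,M]^d}\Big(-\sum_{l\ne i}a_lz_l-f(t,i,a,m)\Big).
\]
This is the model of \cite{HSC}. The total jump rate of an agent may be as large as $(d-1)M$.

\subsection{Numerical Solutions to High-Dimensional PDE}
The DGM of Sirignano and Spiliopoulos \cite{SS} trains a network on the residual of an equation at random points. The version in \cite{HSC} uses the largest residual in a batch drawn uniformly from the simplex. Its analysis needs a classical solution, and the guarantee in \cite[Proposition 3.1]{HSC} needs batches of size $(2C_d/\varepsilon)^{d-1}$. For nonsmooth solutions one can instead minimize the residual of a monotone finite difference scheme, as in \cite{ETM,BET}. Cecchin observed that the equation for $V^N$ is a finite difference scheme for \eqref{eq:hjb}. Our results show how coarse this scheme may be.

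\subsection{Main Results}
We assume that $f$ is convex in the rates, and that $f$ and $g$ are $L$-Lipschitz in $m$ for the Euclidean norm (Assumption L below). Theorem~\ref{th:upper} states that
\[
\max_{[0,T]\times S^N_d}|V^N-V|\le C\,L(1+T)\Big(\frac{(1+MT)\log d}{N}\Big)^{1/4}
\]
with a universal constant $C$. The size of the costs plays no role.

Theorem~\ref{th:lower} gives matching examples with $M=T=L=1$ and $N$ large. They attain $\min\{1,(\log d/N)^{1/4}\}$ up to a constant when $N\le(\log d)^p$, for any fixed $p$. They attain it up to an arbitrarily small loss in the exponent when $d$ is at least a sufficiently high power of $N$. Theorem~\ref{th:dgm} turns the upper bound into a guarantee for a DGM with sparse collocation points. As in \cite{HSC}, that guarantee is conditional on training having made the loss small.

The proofs have four main steps.
\begin{itemize}
\item A minimax argument compares the realized cost of the $N$ agents with a single-agent \emph{test problem}. The test problem depends on the whole realization, so we need an estimate that is uniform over test problems.
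\item Mass can leave a state at rate $(d-1)M$, but it enters a given state at rate at most $M$. This gives an averaged H\"older-$\frac12$ estimate in time that does not involve $d$. At accuracy $\delta$ we then need about $\delta^{-2}$ time steps, with $\delta^{-2}\log d$ bits for each.
\item We chain over $\delta$. The fluctuation of each link is bounded by the agents' suboptimality in the test problems, rather than by their number of jumps, and the suboptimality can be absorbed. The chain stops when $\delta^{-4}\log d\approx N$.
\item For the lower bound, half of the agents broadcast a message of about $\delta^{-4}\log d$ bits. Each remaining agent demands a random value for one random bit. A finite population can satisfy nearly all demands, and a continuum cannot. A polynomial code makes an unmet demand cost about $\delta$.
\end{itemize}

\subsection{Notation}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms on $\R^d$, and $\|\cdot\|$ for the supremum over times and states. Throughout, $d\ge2$, and $C$ denotes a universal constant that may change from line to line. If $\widehat m$ is the empirical measure of $N$ independent variables in $\lbrs d$ whose laws have average $m$, then
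\begin{equation}\label{eq:sample}
\E|\widehat m-m|^2\le1/N.
\end{equation}
In particular, every point of $S_d$ is within $N^{-1/2}$ of $S_d^N$ (Maurey's argument \cite{Pisier}). The Bernstein operator is $\Bern\varphi(t,m):=\E\varphi(t,\widehat m)$, where all $N$ variables have law $m$.

\subsection{Organization}
Section~\ref{sec:ass} gives the assumption and the known facts that we use. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:dgm} treats the DGM.

\section{Assumptions and Known Results for the MFCP}\label{sec:ass}

\subsection{Assumptions}
\begin{assumption}
The running cost $f$ is continuous, convex in $a$, and Lipschitz in $t$ with an arbitrary constant. For all $t,i,a$ and all $m,m'\in S_d$,
\[
|f(t,i,a,m)-f(t,i,a,m')|\le L|m-m'|,\qquad|g(i,m)-g(i,m')|\le L|m-m'|.
\]
\end{assumption}

The test case \cite[Example 4.1]{HSC} has $f=\frac12\sum_{l\neq i}c_{i,l}a_l^2+m_i$, with $c_{i,l}\ge0$, and $g=m_i$. It satisfies the assumption with $L=1$ for every $d$. So do its nonconvex variants, in which $m_i$ is replaced by any $1$-Lipschitz function of $m_i$.

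\subsection{Known Results}
By \cite[Theorem 9]{Cecchin}, $V$ is continuous and is the unique viscosity solution of \eqref{eq:hjb}. For $\varphi$ defined on $[0,T]\times S_d^N$, put
\begin{equation}\label{eq:LN}
\mathcal L^N[\varphi](t,m):=-\partial_t\varphi(t,m)+\sum_{i:\,m_i>0}m_iH^i\Big(t,m,\big(N[\varphi(t,m+\tfrac{e_l-e_i}N)-\varphi(t,m)]\big)_{l\in\lbrs d}\Big).
\end{equation}

\begin{proposition}[{\cite[Propositions 3 and 6, Remark 5]{Cecchin}}]\label{prop:known}
Under Assumption L, $V^N$ is $\mathcal C^1$ in time and is the unique solution of $\mathcal L^N[V^N]=0$, $V^N(T,\cdot)=G$. There is a feedback control that is optimal from every initial configuration.
\end{proposition}

We also use Sion's minimax theorem \cite{Sion} in the following form. If $\mathcal K$ and $\mathcal Y$ are convex subsets of topological vector spaces, $\mathcal Y$ is compact, and $\Psi$ is affine and continuous in each variable, then $\inf_{\mathcal K}\max_{\mathcal Y}\Psi=\max_{\mathcal Y}\inf_{\mathcal K}\Psi$.

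\section{The Main Convergence Result}\label{sec:upper}

Set
\[
\varepsilon_{d,N}:=L(1+T)\Big(\frac{(1+MT)\log d}N\Big)^{1/4}.
\]

\begin{theorem}\label{th:upper}
Let Assumption L hold. Let $\widehat m$ be the empirical measure of independent variables with laws $p^1,\dots,p^N\in S_d$, and let $m=\frac1N\sum_kp^k$. Then, for every $t\in[0,T]$,
\[
-\frac{L(1+T)}{\sqrt N}\le V(t,m)-\E V^N(t,\widehat m)\le C\varepsilon_{d,N}.
\]
In particular, $|V^N-V|\le C\varepsilon_{d,N}$ on $[0,T]\times S_d^N$, and $|\Bern V^N-V|\le C\varepsilon_{d,N}$ on $[0,T]\times S_d$.
\end{theorem}

The left inequality is the standard one. Let every agent use the same mean field control $\alpha$. The agents are then independent, and the average of their laws is the flow $\mu$ of $\alpha$. Replacing $\mu^N$ by $\mu$ in the last argument of $f$ and $g$ turns $\E\mathcal J$ into $J(\alpha)$. By \eqref{eq:sample},
\begin{equation}\label{eq:easy}
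|\E\mathcal J-J(\alpha)|\le L(1+T)/\sqrt N,
\end{equation}
which gives the left inequality. Combining \eqref{eq:easy} with the right inequality gives the following.

\begin{corollary}
Under Assumption L, let $\alpha$ be $\epsilon$-optimal for the MFCP from $m\in S_d^N$. If each agent applies $\alpha$ to its own state, the result is $(\epsilon+C\varepsilon_{d,N})$-optimal among all centralized controls.
\end{corollary}

The rest of this section proves the right inequality. By continuity we may assume $t<T$. We rescale $[t,T]$ to $[0,1]$, which multiplies the rate bound and the running cost by $T-t$, and then divide the costs by $L(1+T)$. It thus suffices to take $t=0$ and $T=L=1$, and to prove
\begin{equation}\label{eq:goal}
\E\mathcal J\ge V(0,m)-C\Big(\frac{K\log d}N\Big)^{1/4},\qquad K:=\lceil1+M\rceil,
\end{equation}
for an arbitrary control $\beta$ and independent initial states $X_0^k\sim p^k$. We fix such a control.

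\subsection{Single-Agent Test Problems}
Let $w$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. Let $\mathcal Y$ be the set of measurable $y:[0,1]\to\R^d$ with $|y_t|\le1$. A \emph{test} is a pair $\theta=(\nu,y)$, where $\nu:[0,1]\to S_d$ is measurable and $y\in\mathcal Y$. It defines a control problem for one agent, with costs
\[
c^\theta(t,i,a):=f(t,i,a,\nu_t)+y_t(i),\qquad g^\theta(i):=g(i,\nu_1)+y_1(i).
\]
Its value function $u^\theta(t,i)$ is Lipschitz in $t$, equals $g^\theta$ at $t=1$, and satisfies, for almost every $t$,
\begin{equation}\label{eq:bellman}
\min_{a\in[0,M]^d}\Big(c^\theta(t,i,a)+\partial_tu^\theta(t,i)+\sum_la_l\big(u^\theta(t,l)-u^\theta(t,i)\big)\Big)=0.
\end{equation}

\begin{lemma}\label{lem:dual}
For every measurable $\nu:[0,1]\to S_d$ there is $y\in\mathcal Y$ such that
\[
V(0,m)\le\langle u^{(\nu,y)}(0,\cdot),m\rangle-\int\langle y,\nu\rangle\,dw.
\]
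\end{lemma}

\begin{proof}
For a control $\alpha$ with flow $\mu$, let $\Phi(\alpha)$ be $J(\alpha)$ with $\nu$ in place of $\mu$ in the last argument of $f$ and $g$. Then
\[
J(\alpha)\le\Phi(\alpha)+\int|\mu-\nu|\,dw=\max_{y\in\mathcal Y}\Big(\Phi(\alpha)+\int\langle y,\mu-\nu\rangle\,dw\Big).
\]
Let $\mathcal K$ be the set of pairs $(\mu,c)$ such that $\mu$ is the flow of a control $\alpha$ with $\Phi(\alpha)\le c$. This set is convex. Indeed, $\mu''=\lambda\mu+(1-\lambda)\mu'$ is the flow of
\[
\alpha''_i=\frac{\lambda\mu(i)\alpha_i+(1-\lambda)\mu'(i)\alpha'_i}{\mu''(i)},
\]
where $0/0=0$, and convexity of $f$ in $a$ gives $\Phi(\alpha'')\le\lambda\Phi(\alpha)+(1-\lambda)\Phi(\alpha')$. The set $\mathcal Y$ is convex and weakly compact in $L^2(w;\R^d)$. Apply Sion's theorem to $c+\int\langle y,\mu-\nu\rangle\,dw$. For fixed $y$, the infimum of $\Phi(\alpha)+\int\langle y,\mu\rangle\,dw$ is $\langle u^{(\nu,y)}(0,\cdot),m\rangle$.
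\end{proof}

For a function $v(t,i)$ that is Lipschitz in $t$, define
\begin{gather*}
\mathcal G^k_tv:=\partial_tv(t,X^k_t)+\sum_l\beta^k_{t,l}\big(v(t,l)-v(t,X^k_t)\big),\qquad\Drift[v]:=\frac1N\sum_k\int_0^1|\mathcal G^k_tv|\,dt,\\
\Mart[v]:=\frac1N\sum_k\Big(v(1,X^k_1)-\langle v(0,\cdot),p^k\rangle-\int_0^1\mathcal G^k_tv\,dt\Big).
\end{gather*}
If $v$ is deterministic, then $\E\Mart[v]=0$ by Dynkin's formula. The excess cost of the agents in the test $\theta$ is
\[
Z^\theta:=\frac1N\sum_k\Big(\int_0^1c^\theta(t,X^k_t,\beta^k_t)\,dt+g^\theta(X^k_1)\Big)-\langle u^\theta(0,\cdot),m\rangle.
\]
For every realization and every test,
\begin{equation}\label{eq:ZAM}
Z^\theta=A^\theta+\Mart[u^\theta],\qquad A^\theta:=\frac1N\sum_k\int_0^1\big(c^\theta(t,X^k_t,\beta^k_t)+\mathcal G^k_tu^\theta\big)\,dt.
\end{equation}
The integrands in $A^\theta$ are nonnegative by \eqref{eq:bellman}. Applying Lemma~\ref{lem:dual} to the realized path $\nu=\mu^N$ gives, for every realization,
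\begin{equation}\label{eq:pathwise}
\mathcal J-V(0,m)\ge Z^{(\mu^N,y)}\qquad\text{for some }y\in\mathcal Y.
\end{equation}

We will control $\Mart$ with a deviation inequality in which the total jump rate does not appear.

\begin{lemma}\label{lem:dev}
Let $v$ be deterministic and Lipschitz in $t$, with $\|v\|\le b$ for some $b>0$. For $0<\kappa\le\frac12$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|\Mart[v]|\le\kappa\big(b+2\Drift[v]\big)+\frac{bx}{\kappa N}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\pm\kappa/b$ and
\[
R^k_t:=\frac{1+\lambda v(t,X^k_t)}{1+\lambda\langle v(0,\cdot),p^k\rangle}\exp\Big(-\int_0^t\frac{\lambda\,\mathcal G^k_sv}{1+\lambda v(s,X^k_s)}\,ds\Big).
\]
By Dynkin's formula and integration by parts, each $R^k$ is a bounded positive martingale. These martingales have finite variation and no common jumps, so their product is a martingale. Its mean is $1$ because the initial states are independent.

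For $|z|\le\frac12$ we have $z-z^2\le\log(1+z)\le z$ and $|(1+z)^{-1}-1|\le2|z|$. Hence
\[
\frac1N\sum_k\log R^k_1\ge\lambda\Mart[v]-\lambda^2b^2-2\lambda^2b\,\Drift[v].
\]
By Markov's inequality, the left side exceeds $x/N$ with probability at most $e^{-x}$. Use both signs of $\lambda$.
\end{proof}

\subsection{Regularity in Time}
For $j\ge0$, put $\delta_j=2^{-j}$ and divide $[0,1]$ into $K4^j$ \emph{cells of level $j$}, each of length $h_j=\delta_j^2/K$. For a path $\mu$ and a cell $I=[s,s']$, let
\[
r_I(\mu):=\sup_{t\in I}|\mu_t-\mu_s|.
\]
The integrated intensity of exits from state $i$ during $I$ is
\[
O_I(i):=\frac1N\sum_k\int_I\mathbf 1_{\{X^k_t=i\}}\sum_{l\ne i}\beta^k_{t,l}\,dt.
\]

\begin{lemma}\label{lem:time}
In the following statements, sums run over cells of level $j$.
\begin{enumerate}
\item[(i)] Every flow $\mu$ started at a time $t_0$ satisfies $\sum_{I\subset[t_0,1]}h_jr_I(\mu)\le2\delta_j$.
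\item[(ii)] There are random variables $\chi_I\ge0$ such that, for all $I=[s,s']$ and all $i$,
\begin{equation}\label{eq:exit}
O_I(i)\le2\big(\mu^N_s(i)-\mu^N_{s'}(i)\big)+\chi_I,
\end{equation}
and such that
\[
\omega_j:=\delta_j+\sum_Ih_j\big(r_I(\mu^N)+\chi_I/\delta_j\big)
\]
satisfies $\E\omega_j\le C\delta_j$ whenever $\log d\le N\delta_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be a path in $S_d$, no coordinate of which increases by more than $q_I$ between two times in $I=[s,s']$. For $t\le t'$ in $I$,
\[
|\mu_{t'}-\mu_t|^2=|\mu_t|^2-|\mu_{t'}|^2+2\langle\mu_{t'},\mu_{t'}-\mu_t\rangle\le|\mu_t|^2-|\mu_{t'}|^2+2q_I.
\]
Adding this inequality for the pairs $(s,t)$ and $(t,s')$ gives $r_I(\mu)^2\le|\mu_s|^2-|\mu_{s'}|^2+4q_I$. The squared norms telescope over consecutive cells, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tele}
\sum_Ih_jr_I(\mu)\le\Big(h_j\big(1+4\sum_Iq_I\big)\Big)^{1/2}.
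\end{equation}
For a flow, \eqref{eq:flow} allows $q_I=Mh_j$, which proves (i).

For (ii), let $\mathrm{in}_I(i)$ and $\mathrm{out}_I(i)$ be the numbers of entries into and exits from $i$ during $I$, divided by $N$. A counting process $\mathsf N$ with bounded intensity and compensator $\Lambda$ satisfies $\E\exp(\lambda\mathsf N-(e^\lambda-1)\Lambda)=1$. Entries into $i$ have intensity at most $NM$. Taking $\lambda=1$ for entries and $\lambda=-1$ for exits, we obtain
\[
\E e^{N\,\mathrm{in}_I(i)}\le e^{2NMh_j},\qquad\E e^{N(O_I(i)/2-\mathrm{out}_I(i))}\le1.
\]
Put $q_I=\max_i\mathrm{in}_I(i)$ and $q'_I=\max_i(O_I(i)/2-\mathrm{out}_I(i))_+$. Summing over $i$ and using Jensen's inequality gives
\[
\E q_I\le2Mh_j+\frac{\log d}N,\qquad\E q'_I\le\frac{\log(1+d)}N.
\]
Both are at most $C\delta_j^2$ when $\log d\le N\delta_j^2$. Since $\mathrm{out}_I=\mu^N_s-\mu^N_{s'}+\mathrm{in}_I$, inequality \eqref{eq:exit} holds with $\chi_I=2q_I+2q'_I$. The bound on $\E\omega_j$ follows from \eqref{eq:tele} and Jensen's inequality.
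\end{proof}

Let $P_jy$ be the function obtained by averaging $y$ over each cell of level $j$, leaving the terminal value $y_1$ unchanged. The next lemma says that oscillations inside cells have little effect on a test.

\begin{lemma}\label{lem:stab}
Let $\theta=(\nu,y)$ and $\theta'=(\nu',y')$ be tests with $y-y'=\eta+\zeta$, where $P_j\eta=0$ and $|\eta_t|\le2$. Put $\Delta=\int|\nu-\nu'|\,dw+2\|\zeta\|$. Then
\[
\|u^\theta-u^{\theta'}\|\le\Delta+6\delta_j,\qquad|Z^\theta-Z^{\theta'}|\le2\Delta+6\omega_j.
\]
\end{lemma}

\begin{proof}
For any path $\mu$ and any cell $I$, we have $|\int_I\langle\eta,\mu\rangle\,dt|\le2h_jr_I(\mu)$, because $\eta$ has mean zero on $I$. Consider one agent started at $(t,i)$, with any control $\alpha$ and flow $\mu$. Its expected costs in the two tests differ by at most $\Delta+|\int_t^1\langle\eta_s,\mu_s\rangle\,ds|$. The incomplete first cell contributes at most $2h_j\le 2\delta_j$ to this integral, and the other cells contribute at most $4\delta_j$ by Lemma~\ref{lem:time}(i). This proves the first bound. In the same way, the average realized costs of the $N$ agents in the two tests differ by at most $\Delta+2\sum_Ih_jr_I(\mu^N)$. Adding the first bound gives the second.
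\end{proof}

\subsection{Convergence of the Value Functions}
We now use a chaining argument \cite{Dudley}. The nonnegative term $A^\theta$ plays the role of the offset in \cite{LRS}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
It remains to prove \eqref{eq:goal}. Let $\theta_0=(\nu^0,y^0)$ be the constant test $(e_1,0)$, and write $\Mart_0=\Mart[u^{\theta_0}]$, so that $\E\Mart_0=0$. The costs of any test differ from those of $\theta_0$ by at most $3$. Hence $|Z^\theta-Z^{\theta_0}|\le12$, and \eqref{eq:ZAM} gives
\begin{equation}\label{eq:trivial}
Z^\theta-\Mart_0\ge-12\qquad\text{for every test }\theta.
\end{equation}
Let $J$ be the largest integer with $N\ge2^{12}K16^J\log d$. If $J<1$, then \eqref{eq:goal} follows from \eqref{eq:pathwise} and \eqref{eq:trivial}. Assume $J\ge1$. Then $\E\omega_j\le C\delta_j$ for $0\le j\le J$.

\smallskip
\emph{Step 1: Finite families of tests.}
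Let $\Theta_0=\{\theta_0\}$. For $j\ge1$, let $\Theta_j$ consist of the tests that are constant on each half-open cell of level $j$ and satisfy $\nu_t\in S_d^{4^j}$ and $y_t\in\delta_j\mathbb Z^d$ for all $t\in[0,1]$. If $y_t=\delta_jz$, then $|z|_1\le|z|^2\le4^j$. So $|y_t|_1\le1/\delta_j$, and $y_t$ has at most $(2d+1)^{4^j}$ possible values. There are at most $d^{4^j}$ possible values of $\nu_t$. Since $d(2d+1)\le d^4$,
\begin{equation}\label{eq:count}
\log|\Theta_j|\le(K4^j+1)\,4^{j+1}\log d\le8K16^j\log d.
\end{equation}
Call a pair $((\nu,y),(\nu',y'))\in\Theta_j\times\Theta_{j-1}$ a \emph{$j$-link} if $\|P_{j-1}y-y'\|\le3\delta_j$.

\smallskip
\emph{Step 2: An estimate for all links.}
Put $\kappa_j=\frac1{16}2^{3(j-J)/2}$, so that $\sum_{j\le J}\kappa_j\le\frac18$. We claim that there is an event $\Omega_0$, of probability at least $1-C2^{-J}$, on which every $j$-link $(\theta,\theta')$ with $1\le j\le J$ satisfies
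\begin{equation}\label{eq:link}
\big|\Mart[u^\theta]-\Mart[u^{\theta'}]\big|\le2\kappa_j\big(A^\theta+A^{\theta'}\big)+C\kappa_j\Big(\int|\nu-\nu'|\,dw+\omega_{j-1}\Big).
\end{equation}

Fix a link. Write $y-y'=\eta+\zeta$ with $\eta=y-P_{j-1}y$. Then $\|\zeta\|\le3\delta_j$, $|\eta_t|\le2$ and $|\eta_t|_1\le2/\delta_j$. The function $\eta$ need not be small, so we remove it through its primitive. Set
\[
Y(t,i):=\int_t^1\eta_s(i)\,ds,\qquad v:=u^\theta-u^{\theta'}-Y.
\]
On a cell $I$ of level $j-1$, we have $|Y(t,i)|\le Y_I(i):=\int_I|\eta_s(i)|\,ds$. Moreover, $|Y_I|\le2h_{j-1}$ and $|Y_I|_1\le2h_{j-1}/\delta_j$. In particular, $\|Y\|\le8\delta_j^2$. By Lemma~\ref{lem:stab},
\[
\|v\|\le b:=\int|\nu-\nu'|\,dw+C\delta_j.
\]

Next consider
\[
\Gamma:=\frac1N\sum_k\int_0^1\sum_l\beta^k_{t,l}\,|Y(t,l)-Y(t,X^k_t)|\,dt.
\]
We bound the contribution of $Y(t,l)$ using $\beta^k_{t,l}\le M$, and that of $Y(t,X^k_t)$ using \eqref{eq:exit}. This gives
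\[
\Gamma\le\frac{2Mh_{j-1}}{\delta_j}+\sum_I\langle O_I,Y_I\rangle\le8\delta_j+\sum_Ih_{j-1}\Big(4r_I(\mu^N)+\frac{2\chi_I}{\delta_j}\Big)=4\omega_{j-1}.
\]
Since $\partial_tY=-\eta$, we have $\Drift[Y]\le2+\Gamma$. The quantity $\mathcal G^k_t(u^\theta-u^{\theta'})$ is the difference of the two nonnegative integrands in \eqref{eq:ZAM}, minus $c^\theta-c^{\theta'}$. When $\mathcal G^k_tY$ is subtracted, the term $\eta$ cancels. Therefore
\[
\Drift[v]\le A^\theta+A^{\theta'}+\int|\nu-\nu'|\,dw+3\delta_j+\Gamma.
\]

Apply Lemma~\ref{lem:dev} twice with $x=N\kappa_j^2$: to $v$ with $\kappa=\kappa_j$, and to $Y$ with $\kappa=\kappa_j\delta_j$ and the bound $8\delta_j^2$. Outside an event of probability $4e^{-N\kappa_j^2}$,
\[
|\Mart[v]|\le2\kappa_j\big(b+\Drift[v]\big),\qquad|\Mart[Y]|\le\kappa_j\delta_j\big(8\delta_j^2+4+2\Gamma\big)+8\kappa_j\delta_j.
\]
The sum of these bounds gives \eqref{eq:link}.

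By the choice of $J$, we have $N\kappa_j^2\ge16K8^j2^J\log d$. By \eqref{eq:count}, the logarithm of the number of $j$-links is at most $9K16^j\log d\le9K8^j2^J\log d$. The total failure probability is thus at most $\sum_{j\ge1}4\exp(-7\cdot8^j2^J\log2)\le C2^{-J}$. This proves the claim.

\smallskip
\emph{Step 3: Approximating the realized test.}
Fix a realization in $\Omega_0$ and any $y\in\mathcal Y$, and let $\theta=(\mu^N,y)$. For $1\le j\le J$, define $\theta_j=(\nu^j,y^j)\in\Theta_j$ as follows. On each cell, $\nu^j$ is a point of $S_d^{4^j}$ within $\delta_j$ of the value of $\mu^N$ at the left endpoint. The terminal value $\nu^j_1$ approximates $\mu^N_1$ in the same way. We obtain $y^j$ from $P_jy$ by rounding each coordinate toward zero to a multiple of $\delta_j$. For $0\le j\le J$,
\[
\int|\nu^j-\mu^N|\,dw\le3\omega_j,\qquad\|y^j-P_jy\|\le\delta_j.
\]
The second bound and $P_{j-1}P_j=P_{j-1}$ show that $(\theta_j,\theta_{j-1})$ is a $j$-link. Lemma~\ref{lem:stab}, with $\eta=y-P_jy$, gives
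\begin{equation}\label{eq:Zclose}
|Z^\theta-Z^{\theta_j}|\le C\omega_j,\qquad0\le j\le J.
\end{equation}

\smallskip
\emph{Step 4: Absorbing the suboptimality.}
Write $\Mart_j=\Mart[u^{\theta_j}]$ and
\[
S:=\sum_{j=1}^J|\Mart_j-\Mart_{j-1}|,\qquad\Xi:=\sum_{j=1}^J\kappa_j(\omega_j+\omega_{j-1}).
\]
Suppose that $Z^\theta\le\Mart_0$. By \eqref{eq:ZAM} and \eqref{eq:Zclose},
\[
A^{\theta_j}=(Z^{\theta_j}-Z^\theta)+(Z^\theta-\Mart_0)+(\Mart_0-\Mart_j)\le C\omega_j+S.
\]
Insert this in \eqref{eq:link} and sum over $j$. We get $S\le4S\sum_j\kappa_j+C\Xi\le S/2+C\Xi$, so $S\le C\Xi$. Since $A^{\theta_J}\ge0$,
\[
Z^\theta-\Mart_0\ge\Mart_J-\Mart_0-C\omega_J\ge-C(\Xi+\omega_J).
\]
The resulting lower bound on $Z^\theta-\Mart_0$ is trivial if $Z^\theta>\Mart_0$. It therefore holds on $\Omega_0$ for every $y$.

Combining it with \eqref{eq:pathwise} and \eqref{eq:trivial}, we find
\[
\mathcal J-V(0,m)\ge\Mart_0-C(\Xi+\omega_J)-12\cdot\mathbf 1_{\Omega_0^c}.
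\]
The choice of $y$ no longer appears, so we may take expectations. We have
\[
\E\Xi\le C\sum_{j\le J}2^{3(j-J)/2}2^{-j}\le C2^{-J}.
\]
Hence $\E\mathcal J\ge V(0,m)-C2^{-J}$. By maximality of $J$, $2^{-J}\le16(K\log d/N)^{1/4}$, and \eqref{eq:goal} follows.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}

Let $\mathcal E(d,N)$ be the supremum of $\max_{m\in S_d^N}|V^N(0,m)-V(0,m)|$ over all costs that satisfy Assumption L with $M=T=L=1$.

\begin{theorem}\label{th:lower}
Write $s=\max\{1,N/\log d\}$.
\begin{enumerate}
\item[(a)] For every $p\ge1$ there are $c>0$ and $N_0$ such that $\mathcal E(d,N)\ge c\,s^{-1/4}$ whenever $N_0\le N\le(\log d)^p$.
\item[(b)] For every $\epsilon>0$ there are $c,A>0$ and $N_0$ such that $\mathcal E(d,N)\ge c\,s^{-1/4-\epsilon}$ whenever $N\ge N_0$ and $d\ge N^A$.
\end{enumerate}
Both statements also hold with $\Bern V^N$ in place of $V^N$.
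\end{theorem}

\begin{corollary}
For any sequence $d_N\ge2$, we have $\mathcal E(d_N,N)\to0$ as $N\to\infty$ if and only if $\log d_N=o(N)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:upper}. If $N/\log d_N$ is bounded along a subsequence, apply Theorem~\ref{th:lower}(a) with $p=2$ along it.
\end{proof}

Both parts of the theorem come from one family of examples.

\begin{proposition}\label{prop:example}
Let $r\ge2$ be a power of two, let $\ell\ge1$ be an integer, and put $k=2^{10}\ell(2r)^\ell$. Suppose that
\begin{equation}\label{eq:range}
d\ge k^{2r+10},\qquad2^{20}4^\ell k\le N\le r^{2\ell}\log d.
\end{equation}
Then there are costs satisfying Assumption L with $M=T=L=1$, and a point $m\in S_d^N$, such that
\[
V(0,m)-\max\{V^N(0,m),\Bern V^N(0,m)\}\ge2^{-\ell-7}k^{-1/2}\ge2^{-12}4^{-\ell}r^{-\ell/2}.
\]
\end{proposition}

\subsection{A Graph That Reads One Bit of a Codeword}
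The construction uses low-degree extensions \cite{BFLS}, and it propagates a false claim through univariate polynomials as in the sum-check protocol \cite{LFKN}. Decoding a stream with little memory is studied in \cite{GZ} for randomized decoders. Here the agent sees and chooses its own path, so we need a deterministic distance property.

Put $q=2r$ and $n=q^\ell$. Let $Q$ be the power of two in $[\sqrt d,2\sqrt d)$, and let $R=\lfloor k\log Q/(2\log q)\rfloor$. Note that $Q\ge k\ge q$. Fix a set $U\subset\F_q$ with $r$ elements, and identify the field $\F_q$ with the binary strings of length $\log_2q$.

An \emph{address} is a triple $(\rho,z,e)\in\lbrs R\times U^\ell\times\lbrs{\log_2q}$. The number $D$ of addresses satisfies
\begin{equation}\label{eq:D}
\tfrac18kr^\ell\log d\le D\le\tfrac12kr^\ell\log_2Q.
\end{equation}
A \emph{type} is an address together with a bit $b$. A \emph{codeword} is a family $(P_\rho)_{\rho\in\lbrs R}$ of polynomials in $\ell$ variables over $\F_q$, of degree less than $r$ in each variable. It \emph{satisfies} the type $(\rho,z,e,b)$ if bit $e$ of $P_\rho(z)$ equals $b$. By interpolation on $U^\ell$, any collection of types with distinct addresses is satisfied by a single codeword.

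List $\F_q^\ell$ in lexicographic order as $x^1,\dots,x^n$. We define a directed graph with layers $0,\dots,n$. Layer $0$ consists of the $2D$ types. A vertex of layer $j\ge1$ consists of a type $(\rho,z,e,b)$ and univariate polynomials $p_1,\dots,p_\ell$ of degree less than $r$ such that
\begin{equation}\label{eq:chain}
\text{bit $e$ of }p_1(z_1)\text{ is }b,\qquad p_{l+1}(z_{l+1})=p_l(x^j_l)\quad(1\le l<\ell).
\end{equation}
Its \emph{label} is $p_\ell(x^j_\ell)$.

Edges join vertices of the same type in consecutive layers. All such edges are present between layers $0$ and $1$. Between layers $j\ge1$ and $j+1$, we require $p_l$ to stay unchanged whenever $x^j$ and $x^{j+1}$ agree in their first $l-1$ coordinates. Every vertex below layer $n$ has a successor, since the polynomials that are free to change can be taken constant. A \emph{full path} runs from layer $0$ to layer $n$.

\begin{lemma}\label{lem:graph}
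\begin{enumerate}
\item[(i)] If a codeword satisfies the type $(\rho,z,e,b)$, then some full path from this type has label $P_\rho(x^j)$ in every layer $j\ge1$.
\item[(ii)] A full path from $(\rho,z,e,0)$ and a full path from $(\rho,z,e,1)$ have different labels in at least $2^{-\ell}n$ layers.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $p_l(X)=P_\rho(x^j_1,\dots,x^j_{l-1},X,z_{l+1},\dots,z_\ell)$ in layer $j$.

For (ii), the layers whose points share a prefix $(x_1,\dots,x_{l-1})$ are consecutive. Along a path, $p_l$ is therefore a function of that prefix. Let $\Delta_l$ be the difference of these polynomials on the two paths. By \eqref{eq:chain}, $\Delta_1(z_1)\ne0$. Whenever $\Delta_l$ is a nonzero polynomial at a given prefix, it is nonzero at more than $q/2$ points $x_l$. If $l<\ell$, each of these points gives $\Delta_{l+1}(z_{l+1})\ne0$ at the extended prefix. By induction, $\Delta_\ell(x_\ell)\ne0$ for at least $(q/2)^\ell$ points $x\in\F_q^\ell$.
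\end{proof}

\subsection{The Control Problem}
Put $\tau=1/(n+1)$, $\gamma=k^{-1/2}$ and $\pi=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$. For $0\le j\le n$, \emph{slot $j$} is the interval $[j\tau,(j+1)\tau)$. Note that $k\tau\ge2^9\ell$.

\smallskip
\emph{Leader states.}
These are a starting state $o_L$ and disjoint \emph{displays} $\mathcal D_1,\dots,\mathcal D_n$. Each display is a copy of $E\times\F_Q$, where $E\subset\F_Q$ has $k$ elements. Since $q^R\le Q^{k/2}$, we can assign to each $\sigma\in\F_q^R$ a different polynomial over $\F_Q$ of degree less than $k/2$. Let $E_\sigma$ be its graph over $E$, and let $m^\sigma$ put mass $\pi/k$ on each point of $E_\sigma$. Two such graphs share fewer than $k/2$ points, so
\begin{equation}\label{eq:sep}
|m^\sigma-m^{\sigma'}|\ge\gamma/3\qquad(\sigma\ne\sigma').
\end{equation}

\emph{Follower states.}
These are a starting state $o_F$ and $k$ copies of each vertex of the layered graph. By \eqref{eq:range} and \eqref{eq:D}, the number of leader and follower states is at most
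\[
2+nkQ+2Dk(n+1)n^r\le3k^{r+4}Q\le d.
\]
We add unused states to reach $d$. The initial distribution is $m=\pi e_{o_L}+(1-\pi)e_{o_F}$.

\smallskip
\emph{Permitted actions.}
Define compact convex sets $\mathcal A_i\subset[0,1]^d$, leaving the $i$th coordinate free. At $o_F$, the rate is exactly $1/(2D)$ toward each state of layer $0$ and zero toward all other states. The total rate is then $k$, and the type is drawn uniformly. At a copy of a vertex, only the rates toward copies of its successors may be nonzero. At every other state, only the rates toward display states may be nonzero.

\smallskip
\emph{Costs.}
For $1\le j\le n$, let $\vartheta_j$ be the tent function of height one supported on the second half of slot $j$. The total weight is $W:=\sum_j\int\vartheta_j\,dt=n\tau/4\ge\frac18$. For $\rho\in\lbrs R$ and $v\in\F_q$, put
\[
\psi_j(\rho,v;\mu):=\min\Big\{\gamma,\ \min_{\sigma:\,\sigma_\rho=v}\big|\mu|_{\mathcal D_j}-m^\sigma\big|\Big\}.
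\]
This function is $1$-Lipschitz in $\mu$. By \eqref{eq:sep},
\begin{equation}\label{eq:conflict}
\psi_j(\rho,v;\mu)+\psi_j(\rho,v';\mu)\ge\gamma/3\qquad(v\ne v').
\end{equation}
In slot $j\ge1$, let $f_0(t,i,\mu)=\vartheta_j(t)\psi_j(\rho,v;\mu)$ if $i$ lies in layer $j$, has first address coordinate $\rho$, and has label $v$. At all other follower states, including $o_F$, let $f_0=\vartheta_j(t)\gamma$. Let $f_0=0$ in slot $0$ and at the remaining states. Finally, set
\[
f(t,i,a,\mu):=f_0(t,i,\mu)+4\sqrt d\,\operatorname{dist}(a,\mathcal A_i),\qquad g:=0.
\]
These costs satisfy Assumption L with $L=1$.

\subsection{Comparison of the Two Values}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Step 1: Only permitted actions matter in the MFCP.}
Given a control $\alpha$, let $\tilde\alpha_i(t)$ be the projection of $\alpha_i(t)$ onto $\mathcal A_i$. Let $\mu$ and $\tilde\mu$ be the two flows. Markov evolutions contract $\ell^1$, so Duhamel's formula gives
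\[
\sup_t|\mu_t-\tilde\mu_t|_1\le2\sqrt d\int_0^1\sum_i\mu_t(i)\operatorname{dist}(\alpha_i(t),\mathcal A_i)\,dt.
\]
The map $\mu\mapsto\sum_i\mu(i)f_0(t,i,\mu)$ is $2$-Lipschitz for $|\cdot|_1$. Hence $J(\tilde\alpha)\le J(\alpha)$.

\smallskip
\emph{Step 2: The mean field value is large.}
Fix a control with permitted actions, and let $\mu$ be its flow. Give a full path with labels $v_1,\dots,v_n$ the price
\[
\sum_j\int\vartheta_j(t)\,\psi_j(\rho,v_j;\mu_t)\,dt\le W\gamma.
\]
By Lemma~\ref{lem:graph}(ii) and \eqref{eq:conflict}, the lowest prices from two types with the same address and opposite bits add up to at least $2^{-\ell}W\gamma/3$. The lowest price from a uniformly random type therefore has mean at least $2^{-\ell}W\gamma/6$.

A follower that leaves $o_F$ has a uniform type and travels along an initial segment of a full path. It pays at least the price of that path, because $\psi_j\le\gamma$. A follower that never leaves $o_F$ pays $W\gamma$. Followers have mass at least $\frac12$, so
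\begin{equation}\label{eq:Vlarge}
V(0,m)\ge2^{-\ell}W\gamma/12.
\end{equation}

\emph{Step 3: A strategy for $N$ agents.}
Suppose that a fraction $\widehat\pi$ of the agents start at $o_L$ and the others start at $o_F$. During slot $0$, followers draw their types and nobody makes any other move. At time $\tau$, call a follower \emph{served} if it has a type and no other follower has the same address. The planner chooses a codeword that satisfies all served followers. It gives each of them the path from Lemma~\ref{lem:graph}(i), and sets $\sigma^j=(P_\rho(x^j))_{\rho\in\lbrs R}$. In slot $j\ge1$ the agents act as follows.
\begin{itemize}
\item A leader outside $\mathcal D_j$ jumps at rate $1$ to each point of $E_{\sigma^j}\subset\mathcal D_j$. It then waits until the slot ends.
\item A served follower below layer $j$ jumps at rate $1$ to each copy of the next vertex on its path. In layer $j$ it waits.
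\item Any other follower makes no move after leaving $o_F$.
\end{itemize}
All these actions are permitted, and every moving agent has total rate $k$.

\smallskip
\emph{Step 4: The strategy is cheap.}
A given follower fails to be served with probability at most $e^{-k\tau}+N/D$.

Drive each served follower by an independent Poisson clock of rate $k$. Suppose that it is below layer $j$ at the middle of slot $j$. Let $j-i\ge1$ be the latest slot, up to $j$, that it began in layer $j-i-1$. Since the start of that slot it has always been behind, so its clock has rung at most $i$ times in a period of length $(i+\frac12)\tau$. A Poisson variable of mean $\lambda$ is at most $i$ with probability at most $e^{i-\lambda/2}$. The probability of being behind is thus at most
\[
\sum_{i\ge0}e^{(i+1)(1-k\tau/4)}\le2e^{1-k\tau/4}.
\]

Let $t$ lie in the second half of slot $j$. Given the history up to time $\tau$, the leaders are independent. Each has reached $\mathcal D_j$ with probability at least $1-e^{-k\tau/2}$, and is then uniform on $E_{\sigma^j}$. As in \eqref{eq:sample},
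\[
\E\big|\mu^N_t|_{\mathcal D_j}-m^{\sigma^j}\big|\le N^{-1/2}+\gamma e^{-k\tau/2}+|\widehat\pi-\pi|.
\]
A served follower in layer $j$ has label $\sigma^j_\rho$, so its running cost is at most $\vartheta_j(t)\big|\mu^N_t|_{\mathcal D_j}-m^{\sigma^j}\big|$. Every other follower pays at most $\vartheta_j(t)\gamma$.

For $V^N(0,m)$ we have $\widehat\pi=\pi$. For $\Bern V^N(0,m)$ we average over $\widehat\pi$, and $\E|\widehat\pi-\pi|\le N^{-1/2}$. Both values are therefore at most
\[
W\Big(\gamma\big(8e^{-k\tau/4}+N/D\big)+2N^{-1/2}\Big).
\]
By \eqref{eq:range} and \eqref{eq:D}, $N/D\le2^{-7-\ell}$ and $N^{-1/2}\le2^{-10-\ell}\gamma$. Also $8e^{-k\tau/4}\le8e^{-128\ell}\le2^{-9-\ell}$. The last display is thus at most $2^{-\ell}W\gamma/48$. By \eqref{eq:Vlarge}, the gap is at least $2^{-\ell}W\gamma/16\ge2^{-\ell-7}k^{-1/2}$. The final inequality of the proposition follows from $\ell\le2^\ell$.
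\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In both parts we take $N_0$ so large that $\log d\ge1$, and hence $s\le N$.

For (a), let $\ell=\lceil p\rceil$, and let $r\ge2$ be the least power of two with $r^{2\ell}\ge s$. Then $r\le2s^{1/(2\ell)}\le2\sqrt{\log d}$ and $k\le C_p\sqrt N$. Hence $(2r+10)\log k=O_p(\sqrt{\log d}\,\log\log d)$, and \eqref{eq:range} holds once $N_0$ is large. Proposition~\ref{prop:example} gives a gap of at least $c_ps^{-1/4}$.

For (b), fix a power of two $r$ with $\log_2r\ge\max\{8,1/\epsilon\}$, and let $\ell\ge1$ be the least integer with $r^{2\ell}\ge s$. Then $r^{2\ell}\le r^2s$, so
\[
4^\ell\le4s^\epsilon,\qquad4^\ell k\le2^{10}r^{3\ell/2}\le C_rN^{3/4}.
\]
Thus \eqref{eq:range} holds with $A=2r+10$ once $N_0$ is large, and the gap is at least $c_rs^{-1/4-\epsilon}$.
\end{proof}

\begin{remark}
Mollifying $f$ and adding a small strongly convex quadratic in the rates changes both values by an arbitrarily small amount and preserves $L=1$. The examples can therefore be taken to satisfy Assumptions A, B and (C1) of \cite{HSC}, with constants that depend on $d$. The hypothesis they lack is the joint convexity (C2).
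\end{remark}

\section{The DGM with Sparse Collocation}\label{sec:dgm}

\subsection{The Loss and Its Convergence}
Draw $t$ uniformly from $[0,T]$. Independently, draw $m^1,\dots,m^B$, each the empirical measure of $N$ independent uniform states. For a function $\varphi$ that is $\mathcal C^1$ in time, define the population loss
\[
L_{N,B}(\varphi):=\E\Big[T\max_{b\le B}\big|\mathcal L^N[\varphi](t,m^b)\big|+\max_{b\le B}\big|\varphi(T,m^b)-G(m^b)\big|\Big].
\]
This is the batch maximum of \cite{HSC}, applied to the difference residual \eqref{eq:LN} at points with at most $N$ nonzero coordinates. The output of the method is $\Bern\varphi$, which is evaluated by sampling.

\begin{theorem}\label{th:dgm}
Let Assumption L hold, and let $B\ge d^N$. Every $\varphi$ that is $\mathcal C^1$ in time satisfies
\begin{equation}\label{eq:dgm}
\sup_{[0,T]\times S_d}|\Bern\varphi-V|\le2L_{N,B}(\varphi)+C\varepsilon_{d,N}.
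\end{equation}
Moreover, the infimum of $L_{N,B}$ over $\tanh$ networks with one hidden layer and a linear output is zero. In particular, for fixed $L,M,T$ and $\varepsilon\in(0,1)$, the last term of \eqref{eq:dgm} is at most $\varepsilon$ for some
\[
N=O(\varepsilon^{-4}\log d),\qquad B=\exp\big(O(\varepsilon^{-4}\log^2d)\big).
\]
\end{theorem}

\begin{proof}
Let
\[
\Lambda:=\int_0^T\max_{S_d^N}\big|\mathcal L^N[\varphi](t,\cdot)\big|\,dt+\max_{S_d^N}|\varphi(T,\cdot)-G|.
\]
Apply Dynkin's formula to $\varphi(t,\mu^N_t)$, starting from $(t_0,m)$. By the definition of $H^i$, every control has expected cost at least $\varphi(t_0,m)-\Lambda$. A measurable feedback that attains the maxima defining the Hamiltonians in \eqref{eq:LN} has expected cost at most $\varphi(t_0,m)+\Lambda$. Hence $|\varphi-V^N|\le\Lambda$ on $[0,T]\times S_d^N$.

Each draw hits a given point of $S_d^N$ with probability at least $d^{-N}$. The batch therefore contains that point with probability at least $1-e^{-1}>\frac12$. Applying this to the maximizers in $\Lambda$ gives $\Lambda\le2L_{N,B}(\varphi)$. Since $\Bern$ is an average, \eqref{eq:dgm} follows from Theorem~\ref{th:upper}.

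By Proposition~\ref{prop:known} and the finiteness of $S^N_d$, the function $V^N$ extends to a $\mathcal C^1$ function on $\R^{d+1}$. The networks in the statement are dense in $\mathcal C^1$ on compact sets \cite[Theorem 3]{Hornik}. As $H^i$ is Lipschitz in $z$, the loss tends to zero along networks that converge to this extension.
\end{proof}

The function $V^N$ has zero loss. By Theorem~\ref{th:lower}, the last term of \eqref{eq:dgm} is therefore of the optimal order in $d$ and $N$ when $N$ is large and $\log d\le N\le(\log d)^p$.

\subsection{Comparison to Uniform Sampling}
The uniformly sampled loss of \cite{HSC} admits no such guarantee, even in \cite[Example 4.1]{HSC}. For $\varphi\equiv0$, the residual and the terminal mismatch in that example both have modulus $|m|^2\le\max_im_i$. Under the uniform law on $S_d$, $\mathbb P(m_i>x)\le e^{-(d-1)x}$. A union bound shows that the population loss of the zero network is at most
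\[
\frac{2(1+\log(Bd))}{d-1}.
\]
This tends to zero whenever $\log B=o(d)$. The uniform error of the zero network is at least $V(T,e_1)=1$.

\section{Conclusion}
For bounded controlled jump rates and costs satisfying Assumption L, equation \eqref{eq:hjb} approximates the $N$-agent problem as soon as $N\gg\log d$. For $M=T=L=1$ this condition is also necessary, and for large $N$ between $\log d$ and any fixed power of $\log d$ the worst-case error has order $(\log d/N)^{1/4}$. The same estimate gives a DGM guarantee with quasi-polynomial batches, without a classical solution.

We have not determined the transition to the rate $N^{-1/2}$ when $N$ is comparable to a power of $d$, or the best exponent under smoothness bounds that are uniform in $d$. Our duality argument uses that the dynamics do not depend on the distribution. Finally, Theorem~\ref{th:dgm} bounds neither the size of the network nor the time needed to train it.

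\end{document}
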